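\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dr}[2]{\mathrm{D}_{\alpha}(#1\,\|\,#2)}
\newcommand{\drp}[2]{\mathrm{D}_{\alpha}^{\delta}(#1\,\|\,#2)}
\newcommand{\piopt}{\pi^*}
\DeclareMathOperator{\Ber}{Ber}
\allowdisplaybreaks

\title{Optimal partition selection for norm-bounded contributions\\ with R\'enyi differential privacy}
\author{Claude}
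\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private partition selection, one wants to publish as many as possible of the keys that occur in a dataset. Harrison and Manurangsi \cite{HM26} found the optimal release probabilities $\piopt$ under $\delta$-approximate $(\alpha,\eps)$-R\'enyi differential privacy for users who hold one partition. We extend their theorem to users who spread a bounded weight over arbitrarily many partitions. Under an $L^1$ bound and for $\alpha\eps\le2$, we show that \emph{the same probabilities} $\piopt$ remain achievable. The resulting mechanism, given one more user's worth of weight on a partition, matches every private mechanism on every dataset. This \emph{lag} of one user is optimal. For general parameters we achieve lag $1+\frac2\eps\log\cosh\frac\eps2<2$, which is the best possible bound that depends only on $\eps$. Under an $L^r$ bound with $1<r\le2$ and for small $\delta$, the optimal lag is $\Theta_r(\alpha)$ in the worst case over $\eps$ and $\delta$. For $r>2$ it is infinite. Finally, we answer an open question of \cite{HM26} by determining all parameters for which an exactly optimal mechanism exists.
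\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} limits how much the output of an algorithm may depend on any one user. When many private computations run on the same data, it is convenient to track their cost with R\'enyi differential privacy (RDP) \cite{Mir17} or with its approximate version \cite{PS22}.

Many such computations start by deciding which keys to report, for example the groups of a SQL query or the words of a vocabulary. Only keys that occur in the data may be reported. If every user holds one key, this \emph{partition selection} problem has an exact solution. Users typically hold many keys, however, and divide a bounded amount of weight among them. We ask how much of the exact solution survives in that setting.

\subsection{Related work}

The classical approach adds noise to each count and applies a threshold \cite{KKMN09}. Later work improves the way users divide their weight, subject to an $L^1$ or $L^2$ sensitivity bound \cite{GGK20,CWG22,SDH23,CCEZ25}. Our subject is the last step of these algorithms, which turns the weight vector into a set of partitions.

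For one partition per user, \cite{DVGM22} found the optimal $(\eps,\delta)$-DP mechanism. The closest work to ours is \cite{HM26}, which proves the corresponding theorem for approximate RDP. It also shows that no optimal mechanism exists for $L^1$ sensitivity $2$ if $\piopt(2)>3\piopt(1)$, and asks about other parameters. For weighted inputs it proposes the SNAPS mechanism, whose privacy cost includes a term proportional to the number of partitions per user and whose utility is evaluated experimentally. From SNAPS we take the idea of charging each coordinate in proportion to the $r$-th power of its change.

In a different model, where the input is a collection of bags of at most $k$ items, \cite{DKK25} show that instance-optimal DP algorithms do not exist for $k>1$. They then study a multiplicative utility ratio. Guarantees in terms of missing mass appear in \cite{DJR26}. We stay in the norm-bounded model of \cite{HM26} and measure the loss additively, in units of weight.

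Awan and Dong \cite{AD22} show that independent log-concave canonical noise extends a one-dimensional guarantee to $L^1$ sensitivity without loss, and that pure DP has no multivariate canonical noise. Additive noise does not appear to suffice for our purpose, since \cite{HM26} find numerically that it falls short of $\piopt$ at finite $\alpha$. Our interpolation weights are suggested by the truncated Laplace distribution \cite{GDGK20} and by the formula for amplification by subsampling (see \cite{BBG18}). Our lower bounds use the sampling argument behind the finite de Finetti theorem \cite{DF80}.

\subsection{Our contributions}

Normalize the sensitivity to $1$. A mechanism has \emph{lag} $s$ if it releases a partition of weight $x+s$ at least as often as any private mechanism releases a partition of weight $x$, whatever the other weights are (Definition~\ref{def:lag}).

\paragraph{Optimal partition selection under an $L^1$ bound (Section~\ref{sec:l1}).}
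Theorem~\ref{thm:l1} gives an explicit primitive $\phi$ that is private when a user splits a unit of weight in any way among any number of partitions. If $\alpha\eps\le2$, then $\phi(n)=\piopt(n)$ for every integer $n$. Thus the release probabilities of \cite{HM26} are attained under a much stronger privacy requirement, and the lag is $1$. For all other parameters the lag is at most $1+\sigma_\eps$, where
\[
\sigma_\eps=\tfrac2\eps\log\cosh\tfrac\eps2\le\min\{1,\eps/4\}.
\]

\paragraph{Existence of an exactly optimal mechanism (Section~\ref{sec:exist}).}
For integer counts over a universe $U$ and $L^1$ sensitivity $\Delta$, an optimal mechanism exists if and only if $\Delta=1$, or $|U|=1$, or $\Delta=|U|=2$ and $\delta\ge2/3$ (Theorem~\ref{thm:exist}).

\paragraph{Weighted partition selection under an $L^2$ bound (Section~\ref{sec:l2}).}
If $\delta\log(e/\delta)\le\eps^2$, we achieve lag $O(\alpha)$ for every $r\le2$ (Theorem~\ref{thm:l2}). The bound does not depend on $\eps$, on $\delta$, or on the number of partitions per user. In contrast, the weight at which $\piopt$ reaches $1/2$ is unbounded for fixed $\alpha$. Our constant is large, and we make no claim of practical gains over SNAPS in this case.

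\paragraph{Lower bounds (Section~\ref{sec:lower}).}
Every mechanism has lag at least $1$. The bound $1+\sigma_\eps$ is tight in the worst case over $\alpha$ and $\delta$. For $1<r\le2$, lag $\Omega_r(\alpha)$ is necessary when $(\alpha-1)\eps$ is large and $\delta$ is small. For $r>2$, no finite lag is possible. These results hold for all mechanisms over an infinite universe, including those that correlate their decisions across partitions.

\section{Preliminaries}

Unless stated otherwise, $\alpha\in(1,\infty]$, $\eps>0$ and $\delta\in(0,1)$. We write $\lambda=\alpha-1$ and $\beta=1-1/\alpha$. Where a distribution is expected, a number $p\in[0,1]$ stands for $\Ber(p)$.

\subsection{Privacy tools}

The R\'enyi divergence is $\dr PQ=\frac1\lambda\log\int P^\alpha Q^{1-\alpha}$, defined at $\alpha=\infty$ as a limit. It is nondecreasing in the order \cite[Theorem 3]{vEH14}.

\begin{definition}[Approximate RDP \cite{PS22}]
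Let $\drp PQ$ be the infimum of $\dr{P'}{Q'}$ over all decompositions $P=(1-\delta)P'+\delta P''$ and $Q=(1-\delta)Q'+\delta Q''$ into probability distributions. Let $\cC(\eps,\delta)$ be the set of ordered pairs $(P,Q)$ with $\drp PQ\le\eps$. A mechanism $M$ is \emph{$(\delta,\alpha,\eps)$-RDP}, or simply \emph{private}, if $(M(X),M(X'))\in\cC(\eps,\delta)$ for all neighbors $X,X'$.
\end{definition}

We use the notation $\cC(\eps,\delta)$ for all $\eps\ge0$ and $\delta\in[0,1]$, and only on compact metric spaces (usually finite ones).

\begin{proposition}\label{prop:basic}
The infimum above is attained, and the following hold.
\begin{enumerate}[(i),nosep]
\item $\cC(\eps,\delta)$ grows with $\eps$ and $\delta$, is closed under post-processing, and contains all pairs at total variation distance at most $\delta$.
\item If $(P_i,Q_i)\in\cC(\eps,\delta_i)$ and $(c_i)$ is a probability vector, then $\sum_ic_i(P_i,Q_i)\in\cC(\eps,\sum_ic_i\delta_i)$.
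\item If $(P_i,Q_i)\in\cC(\eps_i,\delta_i)$ and $\sum_i\delta_i\le1$, then $(\bigotimes_iP_i,\bigotimes_iQ_i)\in\cC(\sum_i\eps_i,\sum_i\delta_i)$.
\item If $(P,Q)\in\cC(\eps,\delta)$, then $P(E)\le\delta+(e^\eps Q(E))^\beta$ for all events $E$. In particular, $Q(E)=0$ implies $P(E)\le\delta$.
\item If $(P_j,Q_j)\in\cC(\eps,\delta_j)$ converge weakly to $(P,Q)$ and $\delta_j\to\delta$, then $(P,Q)\in\cC(\eps,\delta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
R\'enyi divergence satisfies data processing, is jointly quasi-convex, is additive over products, and is weakly lower semicontinuous \cite[Theorems 9, 13, 28, 19]{vEH14}. It satisfies (iv) with $\delta=0$ by H\"older's inequality \cite{Mir17}. Apply these facts to the components $(P',Q')$. For the total variation claim, take $P'=Q'$ proportional to $\min\{P,Q\}$. For attainment and for (v), pass to a subsequence along which all four components converge weakly.
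\end{proof}

Let $q\le p$. By \cite[Lemma 13]{HM26}, whose proof also covers $\alpha=\infty$, if $p-q>\delta$ then
\begin{equation}\label{eq:ber}
\drp pq=\dr{p'}{q'},\qquad\drp qp=\dr{q'}{p'},\qquad\text{where }p'=\frac{p-\delta}{1-\delta},\quad q'=\frac q{1-\delta}.
\end{equation}
If $q\le q_1\le p_1\le p$, then $(p_1,q_1)$ is a convex combination of $(p,q)$, $(q,q)$ and $(p,p)$. Hence, by Proposition~\ref{prop:basic}(ii), \emph{neither divergence increases when $[q,p]$ is replaced by a subinterval}. We call $[q,p]$ \emph{$(\eps,\delta)$-safe}, or just \emph{safe}, if both $(p,q)$ and $(q,p)$ lie in $\cC(\eps,\delta)$.

\subsection{Partition selection}

We use the model of \cite{HM26}. A dataset is a finitely supported vector $X$, which lies in $\Z_{\ge0}^U$ in the \emph{unweighted} case and in $\R_{\ge0}^U$ in the \emph{weighted} case. A mechanism outputs a random subset of the support of $X$. We write $\Delta_r=\Delta$ for the neighboring relation $\|X-X'\|_r\le\Delta$, where $r\ge1$. The number of coordinates in which neighbors differ is not restricted. In the unweighted case $\Delta$ is a positive integer.

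A \emph{primitive} is a function $\phi$ with values in $[0,1]$ and $\phi(0)=0$. Its mechanism $M_\phi$ releases each $u$ independently with probability $\phi(X_u)$. A private mechanism $M$ is \emph{optimal} if $\E|M(X)|\ge\E|M'(X)|$ for all $X$ and all private $M'$.

Let $L(q)$ be the largest $p\in[q,1]$ for which $[q,p]$ is safe. Then $L$ is nondecreasing and $L(q)\ge\min\{1,q+\delta\}$. Define
\[
\piopt(n)=0\quad(n\le0),\qquad\piopt(n)=L(\piopt(n-1))\quad(n\ge1).
\]
Note that $\piopt(1)=\delta$, and that $\piopt(n)=1$ for $n\ge1/\delta$. The main result of \cite[Theorems 14 and 15]{HM26} is that $M_{\piopt}$ is optimal in the unweighted case with $\Delta_1=1$. Their argument also gives the benchmark that we compete with.

\begin{lemma}\label{lem:bench}
If $M$ is private for $\Delta_r=\Delta$, then $\bbP(u\in M(X))\le\piopt(\lceil X_u/\Delta\rceil)$. For each fixed $u$, some private mechanism attains this bound on all datasets.
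\end{lemma}
\begin{proof}
Raise coordinate $u$ from $0$ to $X_u$ in $\lceil X_u/\Delta\rceil$ steps of size at most $\Delta$. The release probability starts at $0$, and each step takes it from some $q$ to at most $L(q)$. For equality, release $u$ with the stated probability and release nothing else. This is private because $\lceil X_u/\Delta\rceil$ changes by at most one between neighbors.
\end{proof}

\begin{definition}[Lag]\label{def:lag}
Consider the weighted case with $\Delta_r=1$. A private mechanism $M$ has \emph{lag} $s\ge0$ if $\bbP(u\in M(X))\ge\bbP(u\in M'(X'))$ for all private $M'$ and all $u,X,X'$ with $X_u\ge X'_u+s$. By Lemma~\ref{lem:bench}, this is equivalent to
\[
\bbP(u\in M(X))\ge\piopt(\lceil X_u-s\rceil)\qquad\text{for all $X$ and $u$}.
\]
\end{definition}

The next condition is the per-coordinate guarantee of SNAPS \cite[Lemma 18]{HM26} with its additive terms removed.

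\begin{definition}
A nondecreasing function $\psi:\R\to[0,1]$ is \emph{$r$-smooth} if $[\psi(x),\psi(x+t)]$ is $(\eps t^r,\delta t^r)$-safe for all $x\in\R$ and $t\in[0,1]$.
\end{definition}

\begin{lemma}\label{lem:smooth}
An $r$-smooth primitive $\psi$ is private for $\Delta_r=1$. If moreover $\psi(n+s)\ge\piopt(n)$ for all integers $n$, then $M_\psi$ has lag $1+s$.
\end{lemma}
\begin{proof}
Privacy follows from Proposition~\ref{prop:basic}(iii), since $\sum_u|X_u-X'_u|^r\le1$. The lag bound follows from $x\ge\lceil x-1-s\rceil+s$.
\end{proof}

\section{Optimal partition selection under an $L^1$ bound}\label{sec:l1}

We will interpolate $\piopt$ so that a fraction $t$ of a step uses at most a fraction $t$ of the budget. Convexity alone does not give this, because $\dr PQ$ is not convex in $P$. We treat the two directions of the divergence separately, and first record which of them is larger.

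\begin{lemma}\label{lem:half}
If $q\le p\le\frac12$ and $\delta\in[0,1)$, then $\drp qp\le\drp pq$. If $\frac12\le q\le p$, the reverse inequality holds.
\end{lemma}
\begin{proof}
The second claim follows from the first by exchanging the two outcomes. By \eqref{eq:ber}, it suffices to prove $\dr qp\le\dr pq$ when $q<p$ and $p+q\le1$. We may assume $q>0$, as otherwise the right side is infinite. Put $a=\log\frac pq$ and $b=\log\frac{1-q}{1-p}$. Then $a\ge b>0$, which settles $\alpha=\infty$. For finite $\alpha$ and $\gamma=\alpha-\frac12$,
\begin{align*}
e^{\lambda\dr pq}-e^{\lambda\dr qp}
&=2\sqrt{pq}\,\sinh(\gamma a)-2\sqrt{(1-p)(1-q)}\,\sinh(\gamma b)\\
&=(p-q)\left(\frac{\sinh(\gamma a)}{\sinh(a/2)}-\frac{\sinh(\gamma b)}{\sinh(b/2)}\right).
\end{align*}
The ratio $\sinh(\gamma z)/\sinh(z/2)$ increases in $z>0$, because $\gamma>\frac12$ and $z\coth z$ is increasing.
\end{proof}

A \emph{weight function for $\eps$} is one of the following two bijections of $[0,1]$:
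\[
w(t)=\frac{e^{\eps t}-1}{e^\eps-1}\quad(\text{always allowed}),\qquad\qquad w(t)=t\quad(\text{allowed if }\alpha\eps\le2).
\]
In both cases $w$ is convex and $w(t)\le t$.

\begin{lemma}\label{lem:step}
Let $(P,Q)\in\cC(\eps,\delta)$ be distributions on a finite set, let $w$ be a weight function for $\eps$, and put $S_t=(1-w(t))Q+w(t)P$. For all $t\in[0,1]$, both $(S_t,Q)$ and $(P,S_{1-t})$ lie in $\cC(\eps t,\delta t)$.
\end{lemma}
\begin{proof}
We may assume $0<t<1$. We begin with the case $\delta=0$.

\emph{The pair $(S_t,Q)$, exponential $w$.} By Minkowski's and Jensen's inequalities,
\[
e^{\beta\dr{S_t}Q}=\|S_t/Q\|_{L^\alpha(Q)}\le1-w(t)+w(t)e^{\beta\eps}\le\bigl(1-w(t)+w(t)e^\eps\bigr)^\beta=e^{\beta\eps t}.
\]

\emph{The pair $(S_t,Q)$, linear $w$.} Let $g=g(t)=\dr{S_t}Q$ and $W=S_t/Q$. By quasi-convexity, $g\le\eps\le2/\alpha$. Since $t\,\partial_tW=W-1$,
\[
t\,g'(t)=\frac\alpha\lambda\left(1-\frac{\E_QW^{\alpha-1}}{\E_QW^\alpha}\right).
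\]
Here $\E_QW^\alpha=e^{\lambda g}$. If $\alpha\le2$, then $\E_QW^{\alpha-1}\le1$ by Jensen's inequality. If $\alpha>2$, then $\E_QW^{\alpha-1}\le e^{(\alpha-2)g}$ by monotonicity in the order. With $k=\min\{1,\lambda\}$ we therefore get
\[
t\,g'(t)\ge\frac\alpha\lambda\bigl(1-e^{-kg}\bigr)\ge\frac\alpha\lambda\,kg\Bigl(1-\frac{kg}2\Bigr)\ge\frac{k(\alpha-k)}\lambda\,g=g.
\]
So $g(t)/t$ is nondecreasing, and $g(t)\le t\,g(1)\le\eps t$.

\emph{The pair $(P,S_{1-t})$.} The quantity $e^{-\dr PS}$ is the power mean of $S/P$ under $P$, of order $1-\alpha<0$. It is therefore concave in $S$, and
\[
e^{-\dr P{S_{1-t}}}\ge w(1-t)+(1-w(1-t))e^{-\eps}.
\]
The right side equals $e^{-\eps t}$ for exponential $w$. For linear $w$ it equals $1-t+te^{-\eps}\ge e^{-\eps t}$.

\emph{General $\delta$.} Decompose $P$ and $Q$ so that $\dr{P'}{Q'}\le\eps$. Correspondingly $S_t=(1-\delta)S_t'+\delta S_t''$. By the case $\delta=0$ and Proposition~\ref{prop:basic}(ii), it is enough to show that $(S_t'',Q'')$ and $(P'',S''_{1-t})$ lie in $\cC(\eps t,t)$. The first pair is at total variation distance at most $w(t)\le t$. For the second, write
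\[
S''_{1-t}=(1-t)R+tQ'',\qquad R=cP''+(1-c)Q'',\qquad c=\frac{w(1-t)}{1-t}\le1.
\]
Then $\dr{P''}R\le\log(1/c)$. For linear $w$ we have $c=1$. For exponential $w$, the identity $e^{\eps t}w(1-t)=1-w(t)\ge1-t$ gives $\log(1/c)\le\eps t$.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $(P_n)_{n\in\Z}$ be distributions on a finite set with $(P_{n+1},P_n)\in\cC(\eps,\delta)$ for all $n$. Let $w$ be a weight function for $\eps$, and set $P_{n+t}=(1-w(t))P_n+w(t)P_{n+1}$ for $t\in[0,1]$. Then $(P_{x+t},P_x)\in\cC(\eps t,\delta t)$ for all $x\in\R$ and $t\in[0,1]$.
\end{lemma}
\begin{proof}
Suppose first that $x=n+a$ and $x+t=n+b$ with $0\le a<b\le1$. Lemma~\ref{lem:step} gives $(P_{n+b},P_n)\in\cC(\eps b,\delta b)$. The map $\tau\mapsto w(b\tau)/w(b)$ is a weight function for $\eps b$, and the corresponding interpolant of this pair at $\tau=a/b$ is $P_{n+a}$. Applying Lemma~\ref{lem:step} again gives $(P_{n+b},P_{n+a})\in\cC(\eps(b-a),\delta(b-a))$.

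Otherwise $x<n<x+t$ for an integer $n$. Put $b=x+t-n$ and $c=w(b)/w(t)$. Between consecutive integers, $P_y$ is an affine function of $e^{\eps y}$ (or of $y$, for linear $w$). Using this on $[n,n+t]$ and on $[n-t,n]$, we obtain
\[
(P_{x+t},P_x)=(P_{n+b},P_{n-t+b})=c\,(P_{n+t},P_n)+(1-c)\,(P_n,P_{n-t}).
\]
Both pairs on the right lie in the convex set $\cC(\eps t,\delta t)$ by Lemma~\ref{lem:step}.
\end{proof}

We can now define the primitive. Let $w$ be linear if $\alpha\eps\le2$ and exponential otherwise. Put $\sigma=2w^{-1}(\frac12)-1$, so that $\sigma=0$ in the first case and $\sigma=\sigma_\eps$ in the second. For $n\in\Z$ and $t\in[0,1]$, let
\begin{align*}
\phi^+(n+t)&=\piopt(n)+w(t)\,\bigl(\piopt(n+1)-\piopt(n)\bigr),\\
\phi^-(n+t)&=\piopt(n)+(1-w(1-t))\,\bigl(\piopt(n+1)-\piopt(n)\bigr).
\end{align*}

\begin{theorem}\label{thm:l1}
For all $\alpha\in(1,\infty]$, $\eps>0$ and $\delta\in(0,1)$, the weighted primitive
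\[
\phi(x)=\operatorname{median}\bigl\{\phi^-(x-\sigma),\ \tfrac12,\ \phi^+(x)\bigr\}
\]
is $(\delta,\alpha,\eps)$-RDP for $\Delta_1=1$. It satisfies $\phi(n+\sigma)\ge\piopt(n)$ for all integers $n$, and it has lag $1+\sigma$. Moreover, $\phi(n)=\piopt(n)$ whenever $\piopt(n)\le\frac12$.

If $\alpha\eps\le2$, then $\phi$ is the linear interpolation of $\piopt$. In that case $\phi(n)=\piopt(n)$ for all $n$, and the lag is $1$.
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{eq:order}
\phi^-(x-\sigma)\le\phi^+(x)\qquad\text{for all }x.
\end{equation}
Write $\phi^\pm=\bar\pi\circ\omega_\pm$. Here $\bar\pi$ is the linear interpolation of $\piopt$, and $\omega_\pm$ are the increasing bijections of $\R$ given by $\omega_+(n+t)=n+w(t)$ and $\omega_-(n+t)=n+1-w(1-t)$. For $z\in[0,1]$, concavity of $w^{-1}$ gives
\[
\omega_+^{-1}(n+z)-\omega_-^{-1}(n+z)=w^{-1}(z)+w^{-1}(1-z)-1\le\sigma.
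\]
Hence $\omega_-(x-\sigma)\le\omega_+(x)$, which proves \eqref{eq:order}. So $\phi(x)$ is the point of $[\phi^-(x-\sigma),\phi^+(x)]$ closest to $\frac12$. In particular, $\phi$ is nondecreasing and $\phi(0)=0$.

\emph{(Privacy)} Let $y=x+t$ with $t\in[0,1]$, and write $\cC=\cC(\eps t,\delta t)$. Lemma~\ref{lem:interp}, applied to the sequences $\piopt(n)$ and $\piopt(-n)$, gives
\[
(\phi^+(y),\phi^+(x))\in\cC\qquad\text{and}\qquad(\phi^-(x-\sigma),\phi^-(y-\sigma))\in\cC.
\]
Let $q=\phi(x)$ and $p=\phi(y)$, and assume $q<p$.
\begin{itemize}[nosep]
\item If $q<\frac12$, then $q=\phi^+(x)$ and $p\le\phi^+(y)$, so $(p,q)\in\cC$.
\item If $p>\frac12$, then $p=\phi^-(y-\sigma)$ and $q\ge\phi^-(x-\sigma)$, so $(q,p)\in\cC$.
\end{itemize}
At least one of these cases applies. If only one does, then $[q,p]$ lies on one side of $\frac12$, and Lemma~\ref{lem:half} supplies the other direction. Thus $\phi$ is $1$-smooth, and it is private by Lemma~\ref{lem:smooth}.

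\emph{(Utility)} We have $\phi(n+\sigma)\ge\phi^-(n)=\piopt(n)$, so Lemma~\ref{lem:smooth} gives the lag. If $\phi^+(n)=\piopt(n)\le\frac12$, then $\phi(n)=\phi^+(n)$. For linear $w$ we have $\phi^+=\phi^-=\phi=\bar\pi$.
\end{proof}

Evaluating $\phi$ needs only the table of $\piopt$, which \cite[Algorithm 1]{HM26} computes. The weights do not have to be discretized.

\begin{remark}
The privacy proof uses \eqref{eq:order} only at weights that can occur. At the integers, \eqref{eq:order} holds with $\sigma$ replaced by $0$, and the formula then returns $\piopt$. In this way the construction recovers the primitive of \cite{HM26} for all parameters.
\end{remark}

\subsection{General optimality of $\phi$}

Rescaling the weights gives a statement for every sensitivity and against all mechanisms.

\begin{corollary}
Let $M(X)=M_\phi(X/\Delta)$. Then $M$ is private for $\Delta_1=\Delta$. Let $M'$ be any mechanism, weighted or unweighted, that is private for $\Delta_1=\Delta$.
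\begin{enumerate}[(i),nosep]
\item If $\alpha\eps\le2$ and all entries of $X$ are multiples of $\Delta$, then $\E|M(X)|\ge\E|M'(X)|$.
\item For all parameters and all $X$, we have $\E|M(X^+)|\ge\E|M'(X)|$, where $X^+$ is obtained by adding $(1+\sigma)\Delta$ to every nonzero entry of $X$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:bench}, $\E|M'(X)|\le\sum_u\piopt(\lceil X_u/\Delta\rceil)$. By Theorem~\ref{thm:l1}, the left side in each part is at least this sum.
\end{proof}

\subsection{Existence of an optimal mechanism when $\Delta_1\ne1$}\label{sec:exist}

We now settle when a single mechanism can be optimal on all integer datasets. The answer depends on neither $\alpha$ nor $\eps$.

\begin{theorem}\label{thm:exist}
Let $\alpha\in(1,\infty]$, $\eps>0$ and $\delta\in(0,1)$. In the unweighted case with $\Delta_1=\Delta$ and $U\ne\emptyset$, an optimal mechanism exists if and only if $\Delta=1$, or $|U|=1$, or $\Delta=|U|=2$ and $\delta\ge\frac23$.
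\end{theorem}
\begin{proof}
The case $\Delta=1$ is \cite[Theorem 15]{HM26}, and the case $|U|=1$ is Lemma~\ref{lem:bench}. Assume $\Delta,|U|\ge2$, and write $\pi_2=\piopt(2)\ge\min\{1,2\delta\}>\delta$.

Fix a dataset $X$ with all counts at most $2\Delta$. We claim that some private mechanism attains the bound of Lemma~\ref{lem:bench} at $X$ for all $u$ at once. Let $S$ be the support of $X$, and let $H=\{u:X_u>\Delta\}$.
\begin{itemize}[nosep]
\item On $X$, output $S$, $H$ or $\emptyset$ with probabilities $\delta$, $\pi_2-\delta$ and $1-\pi_2$.
\item On a neighbor $X'\ne X$ of $X$, whose support must contain $H$, output $H$ with probability $\delta$ and $\emptyset$ otherwise.
\item On every other dataset, output $\emptyset$.
\end{itemize}
Neighboring datasets give outputs within total variation distance $\delta$, except possibly for the pairs $X,X'$ when $\pi_2>2\delta$. In that case, remove the mass $\delta$ on $S$ under $X$, and remove mass $\delta$ from $\emptyset$ under $X'$. What remains is a post-processing of $\Ber(\frac{\pi_2-\delta}{1-\delta})$ and $\Ber(\frac\delta{1-\delta})$. Both divergences between these are at most $\eps$ by \eqref{eq:ber}. This proves the claim.

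Suppose that $M$ is optimal. By the claim, on every such $X$ it releases each $u$ with probability exactly $\piopt(\lceil X_u/\Delta\rceil)$. We list only the first few counts of a dataset, the others being zero. We will use Proposition~\ref{prop:basic}(iv) repeatedly, starting with the following consequence:
\begin{equation}\label{eq:together}
\text{if $X_u,X_v\ge1$ and $X_u+X_v\le\Delta$, then almost surely $M(X)$ contains both or neither of $u,v$.}
\end{equation}
Indeed, each is released with probability $\delta$. Comparing with the neighbor in which both counts are zero shows that the union of the two events has probability at most $\delta$.

\paragraph{Case I: $\Delta\ge3$.} The output $\{2\}$ has probability $\pi_2>\delta$ on $(0,\Delta+1)$. By \eqref{eq:together}, it has probability $0$ on the neighbor $(1,\Delta-1)$. This is a contradiction.

\paragraph{Case II: $\Delta=2$ and $\delta<\frac12$.} Here $\pi_2>2\delta$, because for $q=\delta$ both divergences in \eqref{eq:ber} tend to $0$ as $p\downarrow2\delta$. The output $\{1\}$ therefore has probability at least $\pi_2-\delta>\delta$ on $(3,1)$. It has probability $0$ on $(1,1)$, again a contradiction.

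\paragraph{Case III: $\Delta=2$ and $\delta\ge\frac12$.} Now $\pi_2=1$. Consider a dataset whose only nonzero counts are $X_u=1$ and $X_v=2$. The event ``$u$ is released or $v$ is not'' has probability $0$ on the neighbor with counts $0$ and $3$. So it has probability at most $\delta$ on $X$. Since $u$ is released with probability $\delta$, it follows that $M(X)\ne\emptyset$ almost surely.

If $|U|\ge3$, then $M(1,0,2)$ is nonempty and omits $2$, while $M(1,1,1)\in\{\emptyset,\{1,2,3\}\}$ by \eqref{eq:together}. These neighbors have disjoint sets of outputs, a contradiction. If $|U|=2$, then $M(1,2)$ is nonempty with expected size $2\delta$, so it is a singleton with probability $2(1-\delta)$. As $M(1,1)$ is never a singleton, we get $2(1-\delta)\le\delta$, that is, $\delta\ge\frac23$.

\paragraph{Existence for $\Delta=|U|=2$ and $\delta\ge\frac23$.} Release a partition with probability $0$ if its count is $0$, with probability $\delta$ if its count is $1$ or $2$, and with probability $1$ otherwise. This attains the bound of Lemma~\ref{lem:bench}, and it determines the output law unless both counts lie in $\{1,2\}$. On $(1,1)$, release both or neither. On $(1,2)$, $(2,1)$ and $(2,2)$, output $\{1\}$, $\{2\}$ or $U$ with probabilities $1-\delta$, $1-\delta$ and $2\delta-1$.

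Call an output \emph{likely} if it has probability at least $1-\delta$. Then $U$ is likely when both counts are positive, and $\emptyset$ is likely when the counts sum to at most $2$. Also, $\{1\}$ is likely on every $(a,b)\ne(1,1)$ with $a\ge1$ and $b\le2$. Two neighbors with all counts positive share the likely output $U$. Any other pair is, up to symmetry, $(a,0)$ and $(a',b')$ with $|a-a'|+b'\le2$. Such a pair shares $\emptyset$ if $a=0$, or $a'=0$, or $(a',b')=(1,1)$. Otherwise it shares $\{1\}$. Hence all neighbors give outputs within total variation distance $\delta$, and the mechanism is private.
\end{proof}

\section{Weighted partition selection under an $L^2$ bound}\label{sec:l2}

Under an $L^2$ bound, a fraction $t$ of a step may use only a fraction $t^2$ of the budget. We show that $\piopt$ can still be followed after a bounded delay.

\begin{theorem}\label{thm:l2}
Let $1<\alpha<\infty$ and $\delta\log(e/\delta)\le\eps^2$. There is a $2$-smooth primitive $\phi_2$ with $\phi_2(n+54\alpha+8)\ge\piopt(n)$ for all $n$. Consequently, for every $r\in[1,2]$ it is $(\delta,\alpha,\eps)$-RDP for $\Delta_r=1$ and has lag $54\alpha+9$.
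\end{theorem}

In this section $\mu=\sqrt{2\eps/\alpha}$, and $\Phi$ is the standard normal distribution function. The function $x\mapsto\Phi(\mu x)$ is $2$-smooth by data processing, since $\dr{N(\mu t,1)}{N(0,1)}=\eps t^2$. We will work with
\[
K(p,q)=\frac{e^{\lambda\dr pq}-1}\lambda\ \ge\ \dr pq.
\]
The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:K}
Let $0<q\le p\le\frac12$.
\begin{enumerate}[(i),nosep]
\item $K(cp,cq)\le c\,K(p,q)$ for $0<c\le1$.
\item $K(p+y,q+y)\le K(p,q)$ for $0\le y\le\frac12-p$.
\item $K(p,q)\le\frac{\alpha(p-q)^2}q\,(p/q)^{\alpha-1}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sqrt}
Let $0<z_0\le\dots\le z_N\le\frac12$ satisfy $K(z_{j+1},z_j)\le\eps/(1+9\alpha\mu)$ for all $j$. Let $\sqrt\psi$ be the linear interpolation of $j\mapsto\sqrt{z_j}$, extended by constants outside $[0,N]$. Then $\psi$ is $2$-smooth.
\end{lemma}

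The class of $2$-smooth functions contains the constants. It is closed under translation and under the reflection $\psi(x)\mapsto1-\psi(-x)$. It is also closed under finite maxima and minima, because subintervals of safe intervals are safe. A function that satisfies the defining condition on a closed interval can be extended by constants.

Write $a\xrightarrow{T}b$ if some $2$-smooth $\psi$ has $\psi(0)\le a$ and $\psi(T)\ge b$. Then
\begin{equation}\label{eq:concat}
a\xrightarrow{T}b\quad\text{and}\quad b\xrightarrow{T'}c\qquad\text{imply}\qquad a\xrightarrow{T+T'+1}c.
\end{equation}
To see this, take witnesses $\psi_1$ and $\psi_2$. Use $\min\{\psi_1(x),b\}$ for $x\le T+1$ and $\max\{\psi_2(x-T-1),b\}$ for $x\ge T$. These agree on $[T,T+1]$, and each interval of length at most $1$ lies in one of the two ranges.

\begin{lemma}\label{lem:chain}
Under the assumptions of Theorem~\ref{thm:l2}, let $a=\rho_0\le\dots\le\rho_N=b\le\frac12$, where every $[\rho_j,\rho_{j+1}]$ is safe. Then $a\xrightarrow{N+27\alpha+3}b$.
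\end{lemma}
\begin{proof}
The plan is to gain at the start everything that the chain gains from $\delta$, then to follow a scaled copy of the chain, and finally to undo the scaling. All values stay in $[0,\frac12]$, so by Lemma~\ref{lem:half} we only need to bound the divergence of the larger value from the smaller.

Assume $b>0$, and let $\kappa=\sqrt{\eps/\delta}$. The hypothesis on $\delta$ gives $\kappa\ge1$ and $\log(1/\delta)/\eps\le\kappa^2$. We may take the chain to be as short as possible. Smoothness of the Gaussian curve gives $L^{1+j}(a)\ge L^j(\delta)\ge\Phi(\Phi^{-1}(\delta)+\mu j)$. Since $\Phi^{-1}(\delta)\ge-\sqrt{2\log(1/\delta)}$, we obtain
\[
N\le2+\sqrt{\alpha\log(1/\delta)/\eps}\le3\alpha\kappa.
\]

\emph{Step 1: $a\xrightarrow{14\alpha+1}\min\{\frac12,a+N\delta\}$.} We use two curves, each stopped if it reaches $\frac12$. In both cases put $q=\psi(x)$ and $p=\psi(x+t)$.

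The first curve is $\psi(x)=a+hx^2$ for $x\ge0$, with $h=\delta/(30\alpha)$. If $t\ge x/\alpha$, then $p-q\le h(2\alpha+1)t^2\le\delta t^2$. If $t<x/\alpha$, then $q\ge hx^2$, $p-q\le2hxt(1+1/\alpha)$ and $p/q\le(1+1/\alpha)^2$. Lemma~\ref{lem:K}(iii) then gives $K(p,q)\le4e^2\alpha ht^2\le\delta t^2\le\eps t^2$. So this curve is $2$-smooth, and it reaches $a+3\alpha\delta$ by time $10\alpha$.

The second curve is $\psi(x)=a+3\alpha\delta e^{zx/\alpha}$ on $[0,4\alpha]$, with $z=\frac14\log\kappa$. Let $y=q-a\le3\alpha\kappa\delta$. Then $p-q\le y(zt/\alpha)e^{z/\alpha}$ and $p/q\le e^{z/\alpha}$. Lemma~\ref{lem:K}(iii) and the inequality $3z^2\le e^{2z}$ give
\[
K(p,q)\le3\kappa\delta z^2e^{2z}t^2\le\kappa\delta e^{4z}t^2=\eps t^2.
\]
This curve ends at $a+3\alpha\kappa\delta\ge a+N\delta$. We join the two curves by \eqref{eq:concat}.

\emph{Step 2: $\min\{\frac12,a+N\delta\}\xrightarrow{N}cb$, where $c=e^{-\alpha\eps-9\alpha\mu}$.} Put
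\[
d_j=\max\{\rho_{j+1}-\rho_j-\delta,\,0\},\qquad\tilde\rho_j=b-\sum_{i=j}^{N-1}d_i.
\]
Then $\rho_j\le\tilde\rho_j\le\min\{\frac12,\rho_j+N\delta\}$. If $d_j>0$, then $\rho_j>0$ by Proposition~\ref{prop:basic}(iv). Together with $b>0$, this shows that $\tilde\rho_0>0$. Also, if $d_j>0$, then \eqref{eq:ber} and mixing with the pair $(0,0)$ give $\dr{\rho_j+d_j}{\rho_j}\le\eps$. By Lemma~\ref{lem:K}(ii), for every $j$,
\[
K(\tilde\rho_{j+1},\tilde\rho_j)\le(e^{\lambda\eps}-1)/\lambda\le\eps e^{\alpha\eps}.
\]
By Lemma~\ref{lem:K}(i), the sequence $z_j=c\tilde\rho_j$ satisfies the hypothesis of Lemma~\ref{lem:sqrt}, which provides the curve.

\emph{Step 3: $cb\xrightarrow{13\alpha}b$.} For $v\le0$ and $y\ge0$, comparing densities gives $\Phi(v-y)\le e^{-y^2/2}\Phi(v)$. We also have $\Phi(v-y)\le e^{-3y/4}\Phi(v)$, because $\log\Phi$ is concave with slope $\sqrt{2/\pi}>\frac34$ at $0$. Use the first bound with $y=\alpha\mu$ and the second with $y=12\alpha\mu$. This yields $\Phi(\Phi^{-1}(b)-13\alpha\mu)\le cb$, so a translate of the Gaussian curve is a witness.

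Joining the three steps by \eqref{eq:concat} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
We claim that $0\xrightarrow{n+54\alpha+8}\piopt(n)$ for every $n\ge0$. If $\piopt(n)\le\frac12$, this follows from Lemma~\ref{lem:chain}. Otherwise let $k$ be the last index with $\piopt(k)\le\frac12$. Apply the lemma to the chains
\[
\piopt(0),\dots,\piopt(k),\tfrac12\qquad\text{and}\qquad1-\piopt(n),\dots,1-\piopt(k+1),\tfrac12,
\]
which have $k+1$ and $n-k$ steps. Reflecting the second curve and using \eqref{eq:concat} proves the claim. Let $\phi_2$ be the maximum of the witnesses for $0\le n\le\lceil1/\delta\rceil$. The remaining statements follow from Lemma~\ref{lem:smooth} and from $\|\cdot\|_2\le\|\cdot\|_r$.
\end{proof}

If the condition on $\delta$ fails, we can run the construction with a smaller $\delta$. The resulting primitive still reaches $1$, so its lag is finite.

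\section{Lower bounds for arbitrary mechanisms}\label{sec:lower}

Throughout this section $U$ is infinite, datasets are weighted, and $\Delta_r=1$.

\subsection{A lag of one user is necessary}

The following theorem shows that the lag in Theorem~\ref{thm:l1} is exactly optimal whenever $\alpha\eps\le2$.

\begin{theorem}\label{thm:one}
For all $r,\alpha,\eps,\delta$, no private mechanism has lag $s<1$.
\end{theorem}
\begin{proof}
Suppose that $M$ does. Fix $c\in(s,1)$ and $\eta=1-c$. Call a partition of weight $c$ a \emph{marker}. By the lag guarantee and Lemma~\ref{lem:bench}, a marker is released with probability exactly $\delta$ in every dataset.

We claim that, in any dataset $X$, if $S$ is a set of $j$ markers and $v\notin S$ has $X_v\le j\eta$, then
\[
\bbP\bigl(v\in M(X)\text{ and }S\cap M(X)=\emptyset\bigr)=0.
\]
This is clear for $j=0$. For $j\ge1$, pick $u\in S$. Obtain a neighbor $X'$ by setting $X'_u=0$ and $X'_v=\max\{X_v-\eta,0\}$. Consider the disjoint events ``$u$ is released'' and ``$v$ is released but no element of $S$ is''. By induction, their union has probability $0$ on $X'$. It therefore has probability at most $\delta$ on $X$. The first event already has probability $\delta$, which proves the claim.

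Now let $j=\lceil2/\eta\rceil$, and take a dataset with $N>j$ markers and a partition $v$ of weight $2$. By the claim, whenever $v$ is released, more than $N-j$ markers are almost surely released too. So $v$ is released with probability at most $\delta N/(N-j)$. The lag guarantee requires probability at least $\piopt(2)>\delta$, a contradiction for large $N$.
\end{proof}

\subsection{Reduction to mixtures of primitives}

For the remaining bounds, we show that a mechanism on many partitions yields a publicly chosen random primitive with the same guarantees. Privacy on $V^j$ below refers to the relation $\Delta_r=1$.

\begin{lemma}\label{lem:mix}
Let $V\subset\R$ be finite, let $v_0,v_1\in V$, and let $\delta_j\to\delta_\infty\in[0,1)$. For all large $j$, let $A_j:V^j\to\{0,1\}^j$ be $(\delta_j,\alpha,\eps)$-RDP. Suppose that $\bbP(A_j(X)_i=1)$ is at most $q$ whenever $X_i=v_0$, and at least $p$ whenever $X_i=v_1$. Then there is a random $\theta\in[0,1]^V$ with $\E\theta_{v_0}\le q$ and $\E\theta_{v_1}\ge p$ that has the following properties.
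\begin{enumerate}[(i),nosep]
\item For every $m$, the mechanism that maps $x\in V^m$ to $(\theta,Y)$, where $Y\sim\bigotimes_i\Ber(\theta_{x_i})$ given $\theta$, is $(\delta_\infty,\alpha,\eps)$-RDP.
\item If $\delta_\infty=0$ and $m|v-v'|^r\le1$ for an integer $m\ge1$, then $\dr{\E\theta_v}{\E\theta_{v'}}\le\eps/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Permute the coordinates uniformly at random before applying $A_j$, and undo the permutation afterwards. This preserves the hypotheses. Let $X$ be uniform on $V^j$ and let $Y=A_j(X)$. The pairs $(X_i,Y_i)$ are then exchangeable. Let $\nu_j$ be their empirical distribution on $V\times\{0,1\}$. Along a subsequence, $\nu_j$ converges in law to a random distribution $\nu$. By the law of large numbers, the first marginal of $\nu$ is almost surely uniform. Put $\theta_v=|V|\,\nu(v,1)$.

Fix $m$. Given $\nu_j$, the first $m$ pairs are a sample without replacement from the $j$ pairs. Their law is thus within total variation distance $m^2/j$ of $\nu_j^{\otimes m}$. The empirical distribution $\nu_j'$ of the other $j-m$ pairs is within $m/j$ of $\nu_j$. So $(\nu_j',(X_i,Y_i)_{i\le m})$ converges in law to $\nu$ together with $m$ independent samples from $\nu$.

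The event $X_{\le m}=x$ has probability $|V|^{-m}$. In the limit it has this probability even conditionally on $\nu$. Hence the law of $(\nu_j',Y_{\le m})$ given $X_{\le m}=x$ converges weakly to the law of $\nu$ together with a sample from $\bigotimes_i\Ber(\theta_{x_i})$. Taking $m=1$ gives the bounds on $\E\theta_{v_0}$ and $\E\theta_{v_1}$.

For fixed $X_{>m}$, the pair $(\nu_j',Y_{\le m})$ is a function of $Y$ that does not involve $x$. So for neighbors $x,x'$, the two conditional laws form a pair in $\cC(\eps,\delta_j)$, by Proposition~\ref{prop:basic}(i) and (ii). Proposition~\ref{prop:basic}(v) now gives (i).

For (ii), first let $\alpha$ be finite. The function $F(a,b)=e^{\lambda\dr ab}$ is jointly convex, being a sum of perspectives of $z^\alpha$. Apply (i) to the constant vectors with entries $v$ and $v'$, and use Jensen's inequality twice:
\[
F(\E\theta_v,\E\theta_{v'})^m\le\E\bigl[F(\theta_v,\theta_{v'})^m\bigr]\le e^{\lambda\eps}.
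\]
For $\alpha=\infty$, apply this at every finite order and take the limit.
\end{proof}

\subsection{Tightness of the upper bounds}

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}[(a),nosep]
\item Let $r=1$, $\eps>0$ and $s<1+\sigma_\eps$. For all sufficiently large $\alpha\le\infty$, there is a $\delta$ for which no private mechanism has lag $s$.
\item Let $1<r\le2$. There are $c_r,C_r>0$ such that, if $\alpha<\infty$ and $(\alpha-1)\eps\ge C_r$, then for all sufficiently small $\delta$ no private mechanism has lag $c_r\alpha$.
\item Let $r>2$. For all $\alpha,\eps,\delta$, no private mechanism has finite lag.
\end{enumerate}
\end{theorem}
\begin{proof}
In each part we obtain $A_j$ by running a mechanism on $j$ fixed partitions with weights $n_j+X_i$, for a suitable integer $n_j\ge0$, and recording which of them are released.

\emph{(a)} Choose positive integers $k,m$ with $s<k/m$ and $(k+1)/m<1+\sigma_\eps$. Let $q=1/(1+e^\eps)$. Suppose that, at some order $\alpha$, lag $s$ is achievable for every $\delta$.

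The value $\piopt(j)$ is the largest endpoint of a chain of $j$ safe intervals starting at $0$. By Proposition~\ref{prop:basic}(ii) it is concave, and hence continuous, in $\delta\in(0,1)$. It tends to $0$ as $\delta\to0$ by Proposition~\ref{prop:basic}(iv), and it equals $1$ at $\delta=1/j$. So for $j\ge2$ there is $\delta_j\le1/j$ at which $\piopt(j)=q$. Since $[q,1-q]$ is $(\eps,0)$-safe, we then have $\piopt(j+1)\ge1-q$.

Take $n_j=j$ and $V=\{0,\frac1m,\dots,\frac km\}$. Weight $j$ is released with probability at most $q$, and weight $j+k/m$ with probability at least $1-q$. Let $z_i=\E\theta_{i/m}$, with $\theta$ from Lemma~\ref{lem:mix}. Part (ii) of that lemma and Proposition~\ref{prop:basic}(iv) give
\[
z_0\le q,\qquad z_k\ge1-q,\qquad z_{i+1}\le(e^{\eps/m}z_i)^\beta,\qquad1-z_i\le\bigl(e^{\eps/m}(1-z_{i+1})\bigr)^\beta.
\]
If this holds for $\alpha=\infty$, or for arbitrarily large finite $\alpha$, then by compactness the system has a solution with $\beta=1$. Let $i$ be the first index with $z_i\ge\frac12$. Then $\frac12\le e^{i\eps/m}q$ and $\frac12\le1-z_{i-1}\le e^{(k-i+1)\eps/m}q$. Multiplying gives $e^{(k+1)\eps/m}\ge(2q)^{-2}=e^{(1+\sigma_\eps)\eps}$, contrary to the choice of $k$ and $m$.

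\emph{(b)} Let $t=2^{-1/r}>\frac12$. Fix $\gamma\in(0,1)$ small enough that $\eta=t\log(1+\gamma)-\gamma/2$ is positive. Put $B=\lambda\eps/2$ and $q=\frac12e^{-\gamma B}$. Suppose that lag $s$ is achievable along a sequence $\delta_j\to0$.

Let $n_j$ be the last index with $\piopt(n_j)\le q$ at $\delta=\delta_j$. Lemma~\ref{lem:half} gives $L(z)\ge\min\{\frac12,e^\eps z\}$, so $\piopt(n_j+1+\lceil\gamma\lambda/2\rceil)\ge\frac12$. With $k=\lceil(s+1+\gamma\lambda/2)/t\rceil$, weight $n_j+kt$ is therefore released with probability at least $\frac12$. Apply Lemma~\ref{lem:mix}(ii) with $V=\{0,t,\dots,kt\}$ and $m=2$. We obtain numbers $z_i$ with
\[
z_0\le q,\qquad z_k\ge\tfrac12,\qquad z_{i+1}\le(e^{\eps/2}z_i)^\beta.
\]
All $z_i$ are positive, and $y_i=B+\log(1/z_i)$ satisfies $y_{i+1}\ge\beta y_i$. Since $\log(1/\beta)\le1/\lambda$,
\[
s+2+\frac{\gamma\lambda}2\ \ge\ kt\ \ge\ t\lambda\log\frac{y_0}{y_k}\ \ge\ t\lambda\log\Bigl(1+\frac{\gamma B}{B+\log2}\Bigr).
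\]
If $B$ exceeds a constant depending only on $r$, this gives $s+2\ge\eta\lambda/2$. By Theorem~\ref{thm:one} we have $s\ge1$, so $4s\ge s+3\ge\eta\alpha/2$. The claim follows with $c_r=\eta/9$.

\emph{(c)} The neighboring relation grows with $r$, so we may assume $r<\infty$. A mechanism with finite lag always releases partitions of some fixed weight $T$. Apply Lemma~\ref{lem:mix} with $n_j=0$, $\delta_j=\delta$ and $V=\{iT/k:0\le i\le k\}$. We get $\theta_0=0$ and $\theta_T=1$ almost surely.

Let $x$ contain $\ell=\lfloor k^{r-1}/T^r\rfloor$ copies of each element of $V\setminus\{T\}$. Obtain $x'$ by adding $T/k$ to every entry, so that $\|x-x'\|_r\le1$. Consider the Bhattacharyya coefficient $\int\sqrt{PQ}$. It is multiplicative over products. For $\Ber(a)$ and $\Ber(b)$ it is at most $\sqrt{1-(a-b)^2}\le e^{-(a-b)^2/2}$. The $k$ increments of $\theta$ sum to $1$, so their squares sum to at least $1/k$. The outputs on $x$ and $x'$ in Lemma~\ref{lem:mix}(i) thus have coefficient at most $e^{-\ell/(2k)}$, which tends to $0$ as $k\to\infty$.

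On the other hand, every pair in $\cC(\eps,\delta)$ has coefficient at least $(1-\delta)e^{-\eps/2}$, because $-2\log\int\sqrt{P'Q'}=\mathrm D_{1/2}(P'\|Q')\le\eps$. This is a contradiction.
\end{proof}

\section{Conclusion}

An exactly optimal mechanism almost never exists once users hold several partitions. Under an $L^1$ bound, however, one explicit primitive is within less than two users of every mechanism on every dataset. For $\alpha\eps\le2$ it keeps the single-partition probabilities exactly, and its lag of one user cannot be improved. For finite $\alpha$, a finite lag remains possible up to $r=2$ and no further.

We leave two questions open.
\begin{itemize}
\item \textbf{The exact lag at every parameter.} For $r=1$ and $\alpha\eps>2$, we locate the optimal lag in $[1,1+\sigma_\eps]$ but do not determine it for each $\alpha$ and $\delta$. For $r=2$, the constants in our two bounds are far apart, and the lag may be much smaller than $\alpha$ when $\alpha\eps$ is small.
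\item \textbf{Restricted contributions.} Our upper bounds continue to hold if a user may touch only a bounded number of partitions, or may only add weight. Our lower bounds are proved for the full norm ball, and it would be useful to know how much these restrictions help.
\end{itemize}

\begin{thebibliography}{DVGM22}
\small
\bibitem[AD22]{AD22} J.~Awan and J.~Dong. Log-concave and multivariate canonical noise distributions for differential privacy. In \emph{NeurIPS}, 2022. arXiv:2206.04572.
\bibitem[BBG18]{BBG18} B.~Balle, G.~Barthe, and M.~Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In \emph{NeurIPS}, 2018.
\bibitem[CCEZ25]{CCEZ25} J.~Y. Chen, V.~Cohen-Addad, A.~Epasto, and M.~Zadimoghaddam. Scalable private partition selection via adaptive weighting. In \emph{ICML}, 2025.
\bibitem[CWG22]{CWG22} R.~S. Carvalho, K.~Wang, and L.~Gondara. Incorporating item frequency for differentially private set union. In \emph{AAAI}, 2022.
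\bibitem[DF80]{DF80} P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Annals of Probability}, 8(4):745--764, 1980.
\bibitem[DJR26]{DJR26} T.~Dick, M.~Joseph, and V.~Raman. Missing mass for differentially private domain discovery. arXiv:2603.14016, 2026.
\bibitem[DKK+25]{DKK25} T.~Dick, H.~Kaplan, A.~Kulesza, U.~Stemmer, Z.~Sun, and A.~T. Suresh. Private set union with multiple contributions. In \emph{NeurIPS}, 2025.
\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem[DVGM22]{DVGM22} D.~Desfontaines, J.~Voss, B.~Gipson, and C.~Mandayam. Differentially private partition selection. \emph{PoPETs}, 2022(1):339--352.
\bibitem[GDGK20]{GDGK20} Q.~Geng, W.~Ding, R.~Guo, and S.~Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. In \emph{AISTATS}, 2020.
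\bibitem[GGK+20]{GGK20} S.~Gopi, P.~Gulhane, J.~Kulkarni, J.~H. Shen, M.~Shokouhi, and S.~Yekhanin. Differentially private set union. In \emph{ICML}, 2020.
\bibitem[HM26]{HM26} C.~Harrison and P.~Manurangsi. Optimal partition selection with R\'enyi differential privacy. arXiv:2603.09167, 2026.
\bibitem[KKMN09]{KKMN09} A.~Korolova, K.~Kenthapadi, N.~Mishra, and A.~Ntoulas. Releasing search queries and clicks privately. In \emph{WWW}, 2009.
\bibitem[Mir17]{Mir17} I.~Mironov. R\'enyi differential privacy. In \emph{CSF}, 2017.
\bibitem[PS22]{PS22} N.~Papernot and T.~Steinke. Hyperparameter tuning with Renyi differential privacy. In \emph{ICLR}, 2022.
\bibitem[SDH23]{SDH23} M.~Swanberg, D.~Desfontaines, and S.~Haney. DP-SIPS: A simpler, more scalable mechanism for differentially private partition selection. \emph{PoPETs}, 2023.
\bibitem[vEH14]{vEH14} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Transactions on Information Theory}, 60(7):3797--3820, 2014.
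\end{thebibliography}

\appendix
\section{Square-root interpolation}\label{app}

Here we prove the two lemmas deferred from Section~\ref{sec:l2}. We split $K$ as
\[
K(p,q)=G(p,q)+G(1-p,1-q),\qquad G(p,q)=\frac{p^\alpha q^{1-\alpha}-\alpha p+\lambda q}\lambda\ge0.
\]
Taylor's theorem in the first argument gives
\begin{equation}\label{eq:taylor}
G(p,q)=\frac{\alpha(p-q)^2}{2q}\,\xi^{\alpha-2}\qquad\text{for some $\xi$ between $1$ and $p/q$}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:K}}

Part (i) holds because $K$ is jointly convex and $K(0,0)=0$.

For (ii), let $A=p/q$ and $B=(1-p)/(1-q)$. Since $q\le p\le\frac12$, we have $1/A\le B\le1$. Therefore
\[
(\partial_p+\partial_q)K=-\alpha\int_B^Az^{\alpha-2}(z-1)\,dz\le-\alpha\int_{1/A}^Az^{\alpha-2}(z-1)\,dz=-\alpha\int_1^A(z-1)(z^{\alpha-2}-z^{-\alpha-1})\,dz\le0.
\]

For (iii), equation \eqref{eq:taylor} gives
\[
G(p,q)\le\frac{\alpha(p-q)^2}{2q}A^{\alpha-1},\qquad G(1-p,1-q)\le\frac{\alpha(p-q)^2}{2(1-p)}\le\frac{\alpha(p-q)^2}{2q}.
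\]
Adding these bounds proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:sqrt}}

Let $f(z)=G(z^2,1)$. Then $f(1)=f'(1)=0$, $f''(1)=4\alpha$, and $f'''\ge0$ on $[1,\infty)$. Hence $f(z)\ge2\alpha(z-1)^2$ there. Moreover, $2ff''-(f')^2$ vanishes at $1$ and has derivative $2ff'''\ge0$, so $\sqrt f$ is convex on $[1,\infty)$. Since $G(u^2,v^2)=v^2f(u/v)$, it follows that on $\{0<v\le u\}$,
\begin{equation}\label{eq:convex}
\sqrt{G(u^2,v^2)}\ \text{ is jointly convex},\qquad\text{and}\qquad G(u^2,v^2)\ge2\alpha(u-v)^2.
\end{equation}
Put $\eps'=\eps/(1+9\alpha\mu)$ and $\zeta_j=\sqrt{z_j}$. By \eqref{eq:convex}, $2\alpha(\zeta_{j+1}-\zeta_j)^2\le\eps'$. In particular, $\zeta_{j+1}-\zeta_j\le\mu/2$.

It suffices to consider $0\le x<x+t\le N$ with $t\le1$. Let $n=\lceil x\rceil$, so that $[x,x+t]\subseteq[n-1,n+1]$. Define
\[
\tilde K(u,v)=G(u^2,v^2)+2\alpha(u-v)^2\,\frac{\zeta_n^2}{1-\zeta_n^2}.
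\]
The function $\sqrt{\tilde K}$ is the Euclidean norm of two nonnegative convex functions, so it is convex. It vanishes when $u=v$.

We compare $\tilde K$ with $K$ for pairs $0<v\le u\le2^{-1/2}$ such that $u-v$, $|u-\zeta_n|$ and $|v-\zeta_n|$ are all at most $\mu/2$. By \eqref{eq:taylor},
\[
G(1-u^2,1-v^2)=2\alpha(u-v)^2\,\Gamma\,\xi^{\alpha-2},\qquad\Gamma=\frac{((u+v)/2)^2}{1-v^2}\le1,\qquad\frac{1-u^2}{1-v^2}\le\xi\le1.
\]
From $\xi^\alpha\le\xi^{\alpha-2}\le\xi^{-1}$ we get $|\xi^{\alpha-2}-1|\le2\alpha(u^2-v^2)\le\sqrt2\,\alpha\mu$. Both partial derivatives of $(a,v)\mapsto a^2/(1-v^2)$ lie in $[0,2\sqrt2]$ on $[0,2^{-1/2}]^2$. So $|\Gamma-\zeta_n^2/(1-\zeta_n^2)|\le2\sqrt2\,\mu$. As $3\sqrt2<\frac92$,
\begin{equation}\label{eq:compare}
|K(u^2,v^2)-\tilde K(u,v)|\le\tfrac92\alpha\mu\cdot2\alpha(u-v)^2.
\end{equation}
In particular, $\tilde K(\zeta_{j+1},\zeta_j)\le\eps'(1+\frac92\alpha\mu)$ for $j\in\{n-1,n\}$ with $0\le j<N$.

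Now let $(u,v)=(\sqrt{\psi(x+t)},\sqrt{\psi(x)})$. For $\omega$ uniform on $[0,1)$,
\[
(u,v)=\E\bigl(\zeta_{\lfloor x+t+\omega\rfloor},\ \zeta_{\lfloor x+\omega\rfloor}\bigr).
\]
The two indices lie in $\{n-1,n,n+1\}$. They differ by one with probability $t$ and coincide otherwise. So $2\alpha(u-v)^2\le\eps't^2$, and convexity of $\sqrt{\tilde K}$ gives $\tilde K(u,v)\le\eps'(1+\frac92\alpha\mu)t^2$. By \eqref{eq:compare},
\[
\dr{\psi(x+t)}{\psi(x)}\le K(u^2,v^2)\le\eps'(1+9\alpha\mu)t^2=\eps t^2.
\]
Lemma~\ref{lem:half} gives the same bound in the other direction, so $\psi$ is $2$-smooth.\qed

\end{document}
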